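\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}

\title{Vanishing Market Power of a Fast Battery Operator\\ Facing a Frictionless Price-Taking Fringe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study intraday dispatch with one price-making Major battery operator and a continuum of price-taking Minor batteries, outside the linear-quadratic class. The merit order is nonlinear and holding costs are convex. The Major has hard state-of-charge limits and pays $\eps\alpha^2/2$ for charging at rate $\alpha$. The Minor batteries trade without friction and have a bounded aggregate marginal holding cost, so they never all saturate. Energy left at the end of the day has a common value. For smooth bounded coefficients and nondegenerate noise, we prove that on every horizon there is exactly one equilibrium without commitment, even among bounded history-dependent strategies and price rules. Our main result is a Coase conjecture for this market. As $\eps\to0$ with the other data fixed, the price converges uniformly to the competitive price, with error $O(\eps^{1/7})$, and both the welfare loss and the Major's excess profit vanish. No upper bound on the Major's market share is needed.
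\end{abstract}

\noindent\textbf{Keywords:} battery energy storage system (BESS), Major-Minor game, market power, Coase conjecture

\section{Introduction}

Grid-scale battery energy storage systems (BESSs) are now large enough to move wholesale electricity prices. An operator who moves prices has a reason to hold back, because each unit of energy she shifts narrows the spread earned by all her other units. Existing models find this effect to be substantial. In a two-settlement market with linear supply, a single strategic battery forgoes between one ninth and one quarter of the attainable cost savings \citep{ABBX}. In the linear-quadratic (LQ) game of \citet{HLZ}, numerical experiments show an operator with half of the fleet providing less than a quarter of the dispatch.

\citet{HLZ} pose as an open problem the non-LQ game between a price-making Major operator and a continuum of price-taking Minor operators. They also single out nonlinear merit orders as a key extension. Behind both lies a practical question: how much market power does a dominant operator keep when a competitive fringe is present?

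In this article we solve a version of that game and find that she may keep almost none. Stored energy is durable, so a price-taking battery values it by what it will be worth later. A Major who withholds now will want to sell a moment later, and the fringe prices this in at once. If she can trade quickly and cannot commit, she competes with her own future self. This is the mechanism that \citet{Coase} conjectured for a durable-goods monopolist.

Our model has a stochastic net supply, a nonlinear merit order, convex holding costs, and hard state-of-charge (SOC) limits for the Major. Besides smoothness and boundedness of the coefficients, it makes four substantive assumptions. The Minor batteries have no charging-rate cost. Their aggregate marginal holding cost is bounded. Terminal energy has a common value. Finally, all state variables carry noise. We prove the following.
\begin{enumerate}
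\item For every horizon and every rate cost $\eps>0$ of the Major, an equilibrium exists. It is unique among bounded history-dependent strategies and price rules (Theorem~\ref{thm:wp}).
\item As $\eps\to0$ with the other data fixed, the price is uniformly within $O(\eps^{1/7})$ of the competitive price (Theorem~\ref{thm:coase}). The welfare loss and the Major's excess profit are $O(\eps^{1/14})$ (Corollary~\ref{cor:welfare}). The Major's share affects the constants but not the limit.
\item Commitment restores market power. If the Major's initial SOC and her efficient SOC are distinct interior points, a short binding schedule raises her profit by an amount that does not vanish with $\eps$ (Proposition~\ref{prop:commit}).
\end{enumerate}

The literature on storage market power includes the ownership comparisons of \citet{AF}, the collusive equilibria of \citet{BR}, and the price-of-anarchy bounds of \citet{ABBX} and \citet{JNS}. In the last two works, efficiency is recovered as the number of strategic batteries grows. Here it is recovered at a fixed and arbitrarily concentrated market structure. Price formation with a major player is studied by \citet{FTT} and \citet{FT}, with the major player optimizing over whole trading plans. Feedback formulations of mean field games with a major player go back to \citet{LL}; see also \citet{CCP}. They lead to infinite-dimensional equations, which we avoid because a frictionless fringe aggregates exactly.

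The closest antecedents are in economics. \citet{GSW} proved the Coase conjecture for stationary equilibria, and \citet{AD} showed that reputational equilibria can overturn it. The observation that a large trader facing competitive investors is in Coase's position is due to \citet{Kihlstrom}, \citet{Vayanos} and \citet{DU}, who exploit exponential utility and Gaussian risk. \citet{LM} find the same force in a deterministic market for storable permits. The economic mechanism is therefore not ours. Our contribution is a proof, with a rate, in a nonlinear stochastic market where no explicit equilibrium is available. The Major both buys and sells, her constraints may bind, and the total stock responds to the price. The main tool is a maximum principle for a combination of the price and the Major's trading rate, in the spirit of the perturbed test functions of \citet{Evans}.

Section~\ref{sec:model} describes the market, and Section~\ref{sec:hjb} establishes well-posedness. Section~\ref{sec:limit} contains the main theorem and its consequences. Section~\ref{sec:concl} discusses limitations. All proofs are in the Appendix.

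\section{Power Market with a Major Operator and a Competitive Fringe}\label{sec:model}

\subsection{State Dynamics}

Energy is measured in units of the Major's capacity. The publicly observed state consists of a net supply factor $Q_t$, the Major's SOC $X_t\in[0,1]$, and the total stored energy $Z_t$. The fringe holds $Z_t-X_t$.

When the whole fleet draws power at rate $r$, the merit order sets the price $\Pi(t,Q_t,r)$. Let $R(t,q,\cdot)$ be the inverse of $\Pi(t,q,\cdot)$. Given the price $P_t$ and the Major's charging rate $\alpha_t$, the state evolves on $[0,T]$ by
\begin{equation}\label{eq:dyn}
\begin{aligned}
dQ_t&=b(t,Q_t)\,dt+\sigma_q\,dW^q_t,\\
dX_t&=\alpha_t\,dt+\sigma_x\,dW^x_t+d\ell_t,\\
dZ_t&=R(t,Q_t,P_t)\,dt+\sigma_z\,dW^z_t,
\end{aligned}
\end{equation}
with independent Brownian motions and a deterministic initial state. The noise $W^z$ is the self-generation of the fringe. The noise $W^x$ represents the Major's unscheduled exchanges with the market. The reflection term $\ell$ records the forced purchases at $X=0$ and forced sales at $X=1$ that keep her within her limits. We write $|\ell|$ for its total variation.

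\subsection{Economic Objective}

Energy left at time $T$ is worth $\bar P(Q_T,Z_T)$ per unit to every operator, for instance the next day's opening price. Hence $P_T=\bar P(Q_T,Z_T)$.

The Minor batteries have types $\theta$ distributed according to a measure $\nu$. Type $\theta$ has a convex holding cost $f_\theta$ and adjusts her SOC $Y^\theta$ freely at the current price. Up to a term she does not control, her expected cost is $\E[\int f_\theta(Y^\theta_t)\,dt-\int Y^\theta_t\,dP_t]$. If the price has drift $\mu_t$, she therefore minimizes $f_\theta(y)-\mu_ty$ at each instant. Define the aggregate holding cost
\[
f_1(y)=\min\Big\{\int f_\theta(y_\theta)\,\nu(d\theta):\ \int y_\theta\,\nu(d\theta)=y\Big\}.
\]
We assume that the minimum is attained and treat $f_1$ as a primitive. The fringe is willing to hold $Z_t-X_t$ exactly when $\mu_t=f_1'(Z_t-X_t)$.

The Major has holding cost $f_0$ and rate cost $\eps\alpha^2/2$. A \emph{strategy} is a bounded progressively measurable functional $\alpha$ of the state history. A \emph{price rule} is a bounded adapted functional $P$ of that history with continuous paths. By Girsanov's theorem, each such pair determines a law $\PP^{P,\alpha}$ for \eqref{eq:dyn}, and all these laws are equivalent. The Major minimizes
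\begin{equation}\label{eq:J}
J(\alpha;P)=\E^{P,\alpha}\Big[\int_0^TP_t\,dX_t+\int_0^T\Big(f_0(X_t)+\frac\eps2\alpha_t^2\Big)dt-\bar P(Q_T,Z_T)X_T\Big].
\end{equation}

\begin{definition}\label{def:eq}
An \emph{equilibrium} is a pair $(P,\alpha)$ such that $\alpha$ minimizes $J(\cdot\,;P)$ and
\begin{equation}\label{eq:clear}
P_t=\E^{P,\alpha}\Big[\bar P(Q_T,Z_T)-\int_t^Tf_1'(Z_s-X_s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad 0\le t\le T,
\end{equation}
where $(\mathcal F_t)$ is the filtration of the state.
\end{definition}

The Major is a price maker: a deviation changes the state history, and with it the price. She has no commitment, since she cannot choose the rule by which the fringe forms its expectations.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The volatilities $\sigma_q,\sigma_x,\sigma_z$ are positive. The functions $b$ and $\bar P$ are smooth and bounded, with bounded derivatives.
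\item[(ii)] Each $\Pi(t,q,\cdot)$ is an increasing bijection of $\R$. The inverse $R(t,q,p)$ is smooth, and is bounded together with its derivatives when $p$ ranges over a compact set.
\item[(iii)] The cost $f_0$ is smooth and convex on $[0,1]$. The cost $f_1$ is smooth on $\R$, with $f_1''>0$, and its derivatives of all positive orders are bounded.
\end{enumerate}
\end{assumption}

\begin{remark}
The case $f_0=0$ is allowed. It describes a battery whose SOC is restricted only by its hard limits. No upper bound is placed on $f_1''$ relative to $f_0''$, so the fringe may be as small as we like over any prescribed range of SOC. The Ornstein--Uhlenbeck supply, linear price and quadratic running SOC penalty of \citet{HLZ} satisfy the assumption after modification outside an arbitrarily large bounded set. Their terminal penalty does not.
\end{remark}

\section{HJB System and Well-Posedness}\label{sec:hjb}

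Let $\Omega=\R\times[0,1]\times\R$, with coordinates $(q,x,z)$, and put
\[
\Delta_\sigma=\sigma_q^2\partial_{qq}+\sigma_x^2\partial_{xx}+\sigma_z^2\partial_{zz},\qquad
\cA=\partial_t+b\,\partial_q+\tfrac12\Delta_\sigma .
\]
We abbreviate $R(t,q,P)$ to $R(P)$. A Markov price $P$ and the Major's value $V$ should satisfy
\begin{align}
\cA P+R(P)P_z+\alpha P_x&=f_1'(z-x),\label{eq:P}\\
\cA V+R(P)V_z+f_0(x)&=\frac\eps2\alpha^2,\qquad \alpha=-\frac{P+V_x}{\eps},\label{eq:V}
\end{align}
on $[0,T)\times\Omega$, together with
\begin{equation}\label{eq:bc}
P_x=0,\quad V_x=-P\quad\text{at }x\in\{0,1\};\qquad P=\bar P,\quad V=-x\bar P\quad\text{at }t=T.
\end{equation}

\begin{theorem}[Well-posedness]\label{thm:wp}
Under Assumption~\ref{ass}, for all $T,\eps>0$ the system \eqref{eq:P}--\eqref{eq:bc} has a bounded classical solution with bounded first and second spatial derivatives. It is smooth for $t<T$ and satisfies $P_x\ge0$. The pair $(P,\alpha)$, evaluated at the current state, is an equilibrium with cost $V(0,Q_0,X_0,Z_0)$. Every equilibrium in the sense of Definition~\ref{def:eq} coincides with it up to null sets.
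\end{theorem}

In particular, the Major cannot sustain a reputation for withholding. That Brownian monitoring can eliminate such equilibria is known from repeated games \citep{FS}.

Write $L=\cA+R(P)\partial_z+\alpha\partial_x$ for the equilibrium generator, and set
\[
G(x,z)=f_0'(x)-f_1'(z-x),\qquad \zeta=R_p(P)\,V_z .
\]
Differentiating \eqref{eq:V} in $x$ and using \eqref{eq:P} gives
\begin{equation}\label{eq:wedge}
\eps L\alpha=G+P_x(\alpha+\zeta),\qquad \alpha=0\ \text{ at }x\in\{0,1\}\text{ and at }t=T.
\end{equation}
Here $G$ is the gap between the two marginal holding costs. The term $P_x(\alpha+\zeta)$ is the Major's market power: her price impact, multiplied by her current and future exposure to the price. The small parameter does not multiply this term, so there is no immediate reason for it to vanish as $\eps\to0$.

\section{Asymptotic Behavior of a Fast Major Operator}\label{sec:limit}

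\subsection{The Competitive Benchmark}

A frictionless planner splits a stock $z$ so as to attain
\[
f(z)=\min_{x\in[0,1]}\{f_0(x)+f_1(z-x)\}.
\]
The minimizer $x^*(z)$ is unique, nondecreasing and $1$-Lipschitz, and $f'(z)=f_1'(z-x^*(z))$. The competitive price $P^*(t,q,z)$ is the bounded classical solution of
\begin{equation}\label{eq:Pstar}
\cA P^*+R(P^*)P^*_z=f'(z),\qquad P^*(T)=\bar P .
\end{equation}
If the Major were a frictionless price taker in that market, her cost would be $V^*=-xP^*+\Psi$, where
\[
\cA\Psi+R(P^*)\Psi_z+\phi=0,\qquad \Psi(T)=0,\qquad \phi(z)=\min_{x\in[0,1]}\{f_0(x)-xf'(z)\}.
\]

The social cost of a dispatch with fleet charging rate $r$ is
\[
\cW=\E\Big[\int_0^T\Big(\mathcal C(t,Q_t,r_t)+f_0(X_t)+f_1(Z_t-X_t)+\frac\eps2\alpha_t^2\Big)dt-\int_0^{Z_T}\bar P(Q_T,z)\,dz\Big],
\]
where $\mathcal C(t,q,r)=\int_0^r\Pi(t,q,r')\,dr'$ is the generation cost. Let $\cW^\eps$ be its equilibrium value. Let $\cW^*$ be its infimum when the rate cost is dropped and the planner chooses any bounded adapted $r$ and any adapted $[0,1]$-valued $X$. Thus $\cW^*$ is a lower bound for the social cost at every $\eps$.

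\subsection{Loss of Market Power}

\begin{theorem}[Coase conjecture for storage]\label{thm:coase}
Under Assumption~\ref{ass}, there are $C,\eps_0>0$, depending on $T$ and on the data other than $\eps$, such that for $0<\eps\le\eps_0$,
\[
\sup_{[0,T]\times\Omega}\big|P(t,q,x,z)-P^*(t,q,z)\big|\le C\eps^{1/7}.
\]
\end{theorem}

The bound holds at every state, including states that the equilibrium rarely visits. At a given total stock, the price is therefore almost independent of how much energy the Major holds.

\begin{corollary}\label{cor:welfare}
In the setting of Theorem~\ref{thm:coase}, the following hold for every initial state.
\begin{enumerate}
\item[(i)] When driven by the same Brownian motions, the equilibrium and competitive price paths differ by at most $C\eps^{1/7}$, almost surely and uniformly in time. So do their daily top-to-bottom spreads.
\item[(ii)] The Major's cost satisfies $|V-V^*|\le C\eps^{1/14}$.
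\item[(iii)] The welfare loss satisfies $0\le\cW^\eps-\cW^*\le C\eps^{1/14}$.
\end{enumerate}
\end{corollary}

We outline the idea behind Theorem~\ref{thm:coase}. The gap $P-P^*$ is generated by the misallocation
\begin{equation}\label{eq:D}
D(x,z)=f'(z)-f_1'(z-x),
\end{equation}
which is positive when the Major holds too much. Suppose that the gap touches a barrier whose slope in $x$ is $\lambda D$, with $\lambda$ small. If the Major is discharging faster than $2/\lambda$, the misallocation is too short-lived to sustain the gap. Otherwise we use her optimality condition \eqref{eq:wedge}, in which $P_x$ is now close to $\lambda D$. Both cases are captured by the function
\[
P-P^*-\lambda\int_0^xD_+\,dx'+\frac{\eps}{2\lambda}(2+\lambda\alpha)_+^2 .
\]
At a maximum with $D>0$ and $\alpha>-2/\lambda$, its drift is at least $D(1+\lambda\alpha)^2$, up to small errors. This perfect square is why no condition on the Major's share is needed.

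\subsection{The Value of Commitment}

Suppose now that the Major can bind herself to a deterministic charging schedule $v$ on $[0,\tau]$, after which the equilibrium is played. On $[0,\tau]$ the price then solves \eqref{eq:P} with $v$ in place of $\alpha$, the same boundary condition, and terminal value $P(\tau,\cdot)$. Let $J^{\rm c}$ be her resulting cost.

\begin{proposition}\label{prop:commit}
Let Assumption~\ref{ass} hold, and let $X_0$ and $x^*(Z_0)$ be distinct points of $(0,1)$. There are $\tau,c>0$ and a bounded schedule $v$, all independent of $\eps$, such that $J^{\rm c}\le V(0,Q_0,X_0,Z_0)-c$ for all small $\eps$.
\end{proposition}

\begin{remark}
These results do not contradict the withholding found by \citet{HLZ}. There all operators choose quantities simultaneously, so at each instant the Major faces the full slope of the merit order. Here the Minor batteries respond to the current price, as they would if they submitted bid curves. Market power thus depends on how the fringe bids and on whether the Major can commit, and not only on her size.
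\end{remark}

\section{Conclusion}\label{sec:concl}

We have solved a non-LQ Major-Minor storage game with a frictionless fringe. Its unique equilibrium becomes competitive as the Major's rate cost vanishes. In this regime a high capacity share does not by itself imply a large distortion.

Several cases remain open. Rate costs for heterogeneous Minor batteries would make their whole SOC distribution part of the state, and we do not treat that version of the problem. We do not expect Theorem~\ref{thm:coase} to hold while a fringe with hard limits is saturated. Nor do we expect it near a deadline with operator-specific terminal penalties, since deadlines act as commitment devices \citep{FSk}. Our constants deteriorate as the noise vanishes or the fringe shrinks, and we do not claim that the exponents are optimal.

\appendix
\section{Appendix}

Constants $C$ do not depend on $\eps$, while constants $C_\eps$ may. On $[t_0,T]\times\Omega$, let $\|\cdot\|$ be the supremum norm and $[\,\cdot\,]_\gamma$ the parabolic H\"older seminorm. Let $\osc_rw$ be the largest oscillation of $w$ over parabolic cylinders of radius $r$. We use two classical estimates, with constants independent of $t_0\in[0,T)$.

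\smallskip\noindent\textbf{Linear estimate} \citep[Chs.~IV--VI]{Lieb}. Let $w$ be a bounded solution of $\partial_tw+\frac12\Delta_\sigma w=\varphi$ with $w_x=g$ at $x\in\{0,1\}$, where $w$ and $g$ vanish at $t=T$. For $0<\gamma<1$ and $0<r\le1$, the local $C^{1+\gamma}$ estimate rescaled to radius $r$ gives
\begin{align}
\|\nabla w\|+r^\gamma[\nabla w]_\gamma&\le C\big(r^{-1}\osc_rw+r\|\varphi\|+\|g\|+r^\gamma[g]_\gamma\big),\label{eq:lin1}\\
[w]_\gamma&\le Cr^{-\gamma}\big(\|w\|+r^2\|\varphi\|\big)\qquad\text{if }g=0.\label{eq:lin2}
\end{align}
We fix $\gamma=1/4$.

\smallskip\noindent\textbf{H\"older estimate} \citep[Ch.~V, Thm.~1.1]{LSU}. Suppose that $|w|\le N$, that $|\partial_tw+\frac12\Delta_\sigma w|\le N(1+|\nabla w|^2)$, that $|w_x|\le N$ at $x\in\{0,1\}$, and that $w(T)$ is $N$-Lipschitz. Then $\osc_rw\le C_Nr^\beta$ for some $\beta=\beta(N)\in(0,1)$. The lateral boundary is handled by even reflection, which turns the Neumann datum into the $x$-derivative of a bounded function.

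\smallskip\noindent\textbf{Maximum principle.} At a maximum of $w$ with $t<T$ we have $Lw\le0$ whenever $w_x=0$ there. This includes points with $x\in\{0,1\}$, because a quadratic form that is nonpositive on a half-space is nonpositive. We treat suprema over $(q,z)$ as attained. To justify this, subtract $\delta(1+q^2+z^2)^{1/2}$, which leaves $w_x$ unchanged and changes $Lw$ by $O(\delta)$, and let $\delta\to0$.

\subsection{Proofs for Section \ref{sec:hjb}}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
\textbf{Step 1: Local solution.} Freeze the lower-order terms in \eqref{eq:P}--\eqref{eq:V}. Solve the resulting linear problem for $P$, and then the one for $V$, using the new $P$ as Neumann datum. By the linear estimates, this map is a contraction in $C^{1+\gamma}$ on a time interval whose length depends only on $\eps$ and the $C^{1+\gamma}$ norm of the terminal data. The terminal and boundary conditions in \eqref{eq:bc} are compatible. Schauder estimates therefore show that the solution is bounded in $C^{2+\gamma}$ and smooth for $t<T$. By \eqref{eq:lin1}, it extends to $[0,T]$ once $P$, $V$ and their gradients are bounded on $[t_0,T]\times\Omega$ independently of $t_0$.

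\smallskip\noindent\textbf{Step 2: A priori bounds.} The maximum principle gives $\|P\|\le\|\bar P\|+T\|f_1'\|$. Hence $R(P)$ and $R_p(P)$ are bounded uniformly in $\eps$. For $w=P-\bar P$ we have $g=0$ and $\|\varphi\|\le C(1+\|\alpha\|)(1+\|\nabla P\|)$. Taking $r=c/(1+\|\alpha\|)$ with $c$ small in \eqref{eq:lin1}--\eqref{eq:lin2} yields
\begin{equation}\label{eq:Preg}
\|\nabla P\|\le C(1+\|\alpha\|),\qquad [P]_\gamma\le C(1+\|\alpha\|)^\gamma .
\end{equation}

Next fix $C_1>\|P\|$ and let $\chi=C_1(x-\frac12)^2+C_2(T-t)$. By \eqref{eq:bc}, neither a maximum of $V-\chi$ nor a minimum of $V+\chi$ can lie on $x\in\{0,1\}$. At an interior one, $|V_x|\le C_1$, so $\eps\alpha^2\le\min\{C/\eps,\eps\|\alpha\|^2\}$. If $C_2$ exceeds this bound by a large constant, \eqref{eq:V} forces the extremum to be at $t=T$. Thus
\begin{equation}\label{eq:Vsup}
\|V\|\le C\big(1+\min\{\eps^{-1},\eps\|\alpha\|^2\}\big).
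\end{equation}
Applying \eqref{eq:lin1} to $w=V+x\bar P$, with $g=\bar P-P$, and using \eqref{eq:Preg}, we obtain
\begin{equation}\label{eq:Vgrad}
\|\nabla V\|\le C\big(1+r^{-1}\osc_rV+r\eps\|\alpha\|^2+r\|\nabla V\|+r^\gamma(1+\|\alpha\|)^\gamma\big).
\end{equation}
For fixed $\eps$ we have $|\alpha|\le C_\eps(1+|\nabla V|)$, so the H\"older estimate gives $\osc_rV\le C_\eps r^\beta$. Take $r=c_\eps/(1+\|\nabla V\|)$ with $c_\eps$ small. Then \eqref{eq:Vgrad} becomes
\[
\|\nabla V\|\le C_\eps(1+\|\nabla V\|)^{1-\beta}+\tfrac12\|\nabla V\|.
\]
This bounds $\nabla V$, hence $\alpha$ and $\nabla P$, and the solution is global. The argument for $P$ alone also solves \eqref{eq:Pstar} and the price equation in Proposition~\ref{prop:commit}. In particular $P^*$, and then $\Psi$, are bounded in $C^{2+\gamma}$.

\smallskip\noindent\textbf{Step 3: Monotonicity.} The function $m=P_x$ satisfies
\[
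Lm+(\alpha_x+R_pP_z)m=-f_1''<0,
\]
with bounded coefficients. It vanishes at $t=T$ and at $x\in\{0,1\}$. Hence $m\ge0$.

\smallskip\noindent\textbf{Step 4: Verification.} It\^o's formula for $P$ has no reflection term, because $P_x=0$ on the boundary, and it gives \eqref{eq:clear}. For any strategy $v$, It\^o's formula for $V$ and \eqref{eq:bc} give
\[
J(v;P)=V(0,Q_0,X_0,Z_0)+\frac\eps2\,\E^{P,v}\int_0^T(v_t-\alpha_t)^2dt .
\]
So $(P,\alpha)$ is an equilibrium.

\smallskip\noindent\textbf{Step 5: Uniqueness.} Let $(P',\alpha')$ be any equilibrium, and work under its law. It\^o's formula for $(X-\frac12)^2$ shows that $|\ell|_T$ has all exponential moments and that $\E[|\ell|_T-|\ell|_t\mid\mathcal F_t]$ is bounded. The Major's continuation cost $Y$ is therefore bounded. Martingale representation is preserved by the Girsanov change of measure, so
\[
dY=-\Big(P'\alpha'+f_0+\frac\eps2\alpha'^2\Big)dt-P'\,d\ell+\Gamma\cdot dW
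\]
for a square-integrable $\Gamma$. For any strategy $v$,
\[
J(v;P')-J(\alpha';P')=\E^{P',v}\int_0^T\Big[\frac\eps2(v^2-\alpha'^2)+(v-\alpha')\Big(P'+\frac{\Gamma^x}{\sigma_x}\Big)\Big]dt .
\]
Let $v$ minimize the integrand over $[\alpha'-1,\alpha'+1]$. Optimality of $\alpha'$ then forces $\eps\alpha'=-(P'+\Gamma^x/\sigma_x)$ almost everywhere.

Let $\delta P,\delta\alpha,\delta Y,\delta\Gamma$ be the differences between $P',\alpha',Y,\Gamma$ and the corresponding Markov quantities evaluated along the same state. Then $\eps\,\delta\alpha=-(\delta P+\delta\Gamma^x/\sigma_x)$, and It\^o's formula gives
\[
d\,\delta P=A_1\,dt+dM,\qquad d\,\delta Y=A_2\,dt-\delta P\,d\ell+\delta\Gamma\cdot dW .
\]
Here $M$ is a martingale and $|A_1|+|A_2|\le C'(|\delta P|+|\delta\Gamma|)$ for a constant $C'$. Following \citet{PZ}, we weight by the reflection term. For $\kappa$ large, Young's inequality shows that
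\[
e^{\kappa t+|\ell|_t}\big(\delta P_t^2+\delta Y_t^2\big)
\]
is a local submartingale. It is dominated by an integrable variable and vanishes at $T$, so it is zero. Hence $\delta P=\delta Y=0$, and then $\delta\Gamma=0$ and $\delta\alpha=0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:limit}}

\begin{proof}[Proof of Theorem \ref{thm:coase}]
Set
\[
\eta=\eps^{1/7},\qquad \lambda=\eta^2,\qquad p=P-P^*,\qquad m=P_x=p_x\ge0 .
\]
Note that $\lambda/\eta=\eps/\lambda^3=\eta$. Subtracting \eqref{eq:Pstar} from \eqref{eq:P} gives
\begin{equation}\label{eq:p}
|Lp+D|\le c_0|p|,\qquad p(T)=0,\qquad p_x=0\ \text{ at }x\in\{0,1\},
\end{equation}
with $c_0$ independent of $\eps$.

The function $D$ in \eqref{eq:D} is bounded and Lipschitz on $\R^2$, and has the sign of $x-x^*(z)$. If $D>0$ at a point of $\Omega$, then $x^*<x\le1$. The first-order condition at $x^*$ and convexity of $f_0$ then give $G-D=f_0'(x)-f'(z)\ge G(x^*,z)\ge0$. The case $D<0$ is symmetric. Thus
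\begin{equation}\label{eq:DG}
D(0,z)\le0\le D(1,z),\qquad D>0\Rightarrow G\ge D,\qquad D<0\Rightarrow G\le D,\qquad G_x\ge0 .
\end{equation}
The relations \eqref{eq:wedge}, \eqref{eq:p}, \eqref{eq:DG} and $m\ge0$ are invariant under
\begin{equation}\label{eq:sym}
(x,\alpha,\zeta,p,G,D)\mapsto(1-x,-\alpha,-\zeta,-p,-G,-D).
\end{equation}

\smallskip\noindent\textbf{Step 1: Size of the trading rate.} We show that, for small $\eps$,
\begin{equation}\label{eq:speed}
\|\alpha\|\le C\eps^{-1/2},\qquad K:=\|\zeta\|\le C\eps^{-1/8}.
\end{equation}
Work first on $[t_0,T]$, and let $A^2=\sup|G|+1$. Suppose that $\alpha-K-A(2-x)\eps^{-1/2}$ has a positive maximum. There $\alpha>K+A\eps^{-1/2}$, so the point is interior, $t<T$, and $\alpha+\zeta>0$. By \eqref{eq:wedge}, applying $\eps L$ to this function gives
\[
G+m(\alpha+\zeta)+A\eps^{1/2}\alpha\ge1,
\]
a contradiction. Together with \eqref{eq:sym}, this proves $\|\alpha\|\le K+2A\eps^{-1/2}$.

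On the other hand, \eqref{eq:Vsup} and \eqref{eq:Vgrad} with a small fixed $r$ give
\[
K\le C\big(1+\eps\|\alpha\|^2+\|\alpha\|^{1/4}\big).
\]
So $s=\eps^{1/2}\|\alpha\|$ satisfies $s\le2A+C\eps^{1/2}(1+s^2+\eps^{-1/8}s^{1/4})$. For small $\eps$ this excludes the value $s=2A+1$. Since $s$ is continuous in $t_0$ and vanishes at $t_0=T$, it stays below that value. This proves \eqref{eq:speed}.

From now on $t_0=0$, and $\eps$ is so small that $\lambda(K+1)\le\eta\le\frac12$.

\smallskip\noindent\textbf{Step 2: Direction of trade.} We show that, for small $\eps$,
\begin{equation}\label{eq:dir}
\lambda\alpha\le\tfrac12\qquad\text{on }\{D\ge\eta\}.
\end{equation}
Let $h=\eta^{9/8}$ and $\varphi=\|\alpha\|\exp((\eta/2-G)/h)$. Suppose that $\alpha-K-\varphi$ has a positive maximum. There $\alpha>K$, so again the point is interior, $t<T$, and $\alpha+\zeta>0$. Also $\varphi<\|\alpha\|$, so $G>\eta/2$. Since $\alpha\varphi_x\le0$ at this point,
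\[
\eps L\varphi\le C\eps\|\alpha\|h^{-2}\le C\eta^{5/4}.
\]
Hence $\eps L(\alpha-\varphi)\ge\eta/2-C\eta^{5/4}>0$, a contradiction.

Therefore $\alpha\le K+\varphi$ everywhere. On $\{G\ge\eta\}$ we have $\varphi\le C\eta^{-7/2}\exp(-\eta^{-1/8}/2)\le1$. By \eqref{eq:DG} this set contains $\{D\ge\eta\}$, and \eqref{eq:dir} follows.

\smallskip\noindent\textbf{Step 3: The test function.} Let $D_\eta\ge0$ be the mollification of $(D-2\eta)_+$ at scale $\eta/\mathrm{Lip}(D)$. Then
\[
D_\eta=0\ \text{on }\{D\le\eta\},\qquad D-3\eta\le D_\eta\le D_+,\qquad |\nabla D_\eta|\le C,\qquad |\nabla^2D_\eta|\le C/\eta .
\]
Choose a smooth $\rho:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
\begin{gather*}
\omega(x)=1-\exp\Big(-\frac{16(1-x)}{\sigma_x^2\lambda}\Big),\qquad
\psi=\lambda\int_0^x\omega(x')D_\eta(x',z)\,dx',\\
k=-1+3\omega\,\rho(D_\eta/\eta),\qquad
a=(k+\lambda\alpha)_+\mathbf 1_{\{D\ge\eta\}},\qquad
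\Xi=p-\psi+\frac{\eps}{2\lambda}a^2 .
\end{gather*}
By \eqref{eq:dir}, $a=0$ wherever $D_\eta\le\eta/2$, and in particular near $\{D=\eta\}$. So $a$ is continuous. On the open set $\{a>0\}$ it equals $k+\lambda\alpha$, and
\begin{equation}\label{eq:range}
a\le\tfrac52,\qquad -2\le\lambda\alpha\le\tfrac12,\qquad |Lk|\le C\lambda^{-2},\qquad G\ge D_\eta .
\end{equation}
At $x=0$ we have $D\le0$, and at $x=1$ we have $\omega=0$. Hence $a=0$ and $(p-\psi)_x=0$ at both ends. Finally, $|\Xi-p|\le C(\lambda+\eps/\lambda)\le C\eta$.

\smallskip\noindent\textbf{Step 4: The inequality at a maximum.} Suppose that $e^{(c_0+1)t}\Xi$ has a positive maximum at a point with $t<T$. If $a=0$ there, the point is also a maximum of $e^{(c_0+1)t}(p-\psi)$, because $p-\psi\le\Xi$. In that case we read $L\Xi$ as $L(p-\psi)$. In either case,
\begin{equation}\label{eq:max}
L\Xi\le-(c_0+1)\Xi .
\end{equation}

We have $\psi_x=\lambda\omega D_\eta$ and $\frac12\sigma_x^2\lambda\omega'=-8(1-\omega)$. The remaining terms in $L\psi$ are $O(\lambda/\eta)$. So \eqref{eq:p} gives
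\begin{equation}\label{eq:first}
L(p-\psi)\ge-D_\eta(1+\omega\lambda\alpha)+8(1-\omega)D_\eta-c_0|p|-C\eta .
\end{equation}
If $a>0$, the point is interior, and \eqref{eq:wedge} yields
\[
L\Big(\frac{\eps}{2\lambda}a^2\Big)\ge a\big(G+m(\alpha+\zeta)\big)+\frac\eps\lambda a\,Lk+\frac{\eps\sigma_x^2}{2\lambda}a_x^2 .
\]
The condition $\Xi_x=0$ determines the unknown price impact:
\[
m=\lambda\omega D_\eta-\frac\eps\lambda a\,a_x .
\]
Substitute this into the previous inequality. Since $|\alpha+\zeta|\le3/\lambda$, Young's inequality gives
\[
\frac{\eps\sigma_x^2}{2\lambda}a_x^2-\frac\eps\lambda a^2a_x(\alpha+\zeta)\ge-\frac{C\eps}{\lambda^3}=-C\eta .
\]
Using \eqref{eq:range} and $\lambda|\zeta|\le\eta$, we obtain
\[
L\Big(\frac{\eps}{2\lambda}a^2\Big)\ge aD_\eta(1+\omega\lambda\alpha)-C\eta .
\]
Combining this with \eqref{eq:first}, whether or not $a$ vanishes,
\begin{equation}\label{eq:key}
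L\Xi\ge D_\eta H-c_0|p|-C\eta,\qquad H=(a-1)(1+\omega\lambda\alpha)+8(1-\omega).
\end{equation}

We claim that $D_\eta H\ge-3\eta$. This is clear if $D_\eta=0$. Otherwise \eqref{eq:dir} applies, and there are three cases.

\smallskip\noindent\emph{Case 1: $0<D_\eta<\eta$.} If $a=0$, then $H\ge-\frac32$ by \eqref{eq:dir}. If $a>0$, then $H\ge-\frac94$ by \eqref{eq:range}.

\smallskip\noindent\emph{Case 2: $D_\eta\ge\eta$ and $a=0$.} Here $k=3\omega-1$, so $\lambda\alpha\le1-3\omega$. Hence
\[
H\ge3\omega^2-9\omega+7>0 .
\]

\noindent\emph{Case 3: $D_\eta\ge\eta$ and $a>0$.} Here $a=3\omega-1+\lambda\alpha$, so $1+\omega\lambda\alpha=(a-1)+(1-\omega)(3-\lambda\alpha)$. Since $|a-1|\le\frac32$ and $|3-\lambda\alpha|\le5$, we get $H\ge(a-1)^2\ge0$.

\smallskip
This proves the claim. Now \eqref{eq:max}, \eqref{eq:key} and $|p|\le\Xi+C\eta$ give $\Xi\le C\eta$ at the maximum. At $t=T$ we also have $\Xi\le C\eta$, because $p(T)=0$. Hence $\Xi\le C\eta$ everywhere, and so $p\le C\eta$. The symmetry \eqref{eq:sym} gives $-p\le C\eta$.
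\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
Keep the notation $\eta=\eps^{1/7}$ and $p=P-P^*$, so that $\|p\|\le C\eta$.

(i) Let $Z^*$ solve the last equation of \eqref{eq:dyn} with price $P^*(t,Q,Z^*)$ and the same Brownian motions. Its drift is Lipschitz in $z$ and differs from the equilibrium drift by $O(\eta)$. Gronwall's lemma gives $|Z-Z^*|\le C\eta$ pathwise, and the claim follows.

(ii) Define
\[
B(x,z)=f_0(x)-xf'(z)-\phi(z),\qquad F(x,z)=f_0(x)+f_1(z-x)-f(z).
\]
Both are nonnegative and vanish at $x^*(z)$, since the two minimizations have the same first-order condition. Convexity of $f_1$ gives
\begin{equation}\label{eq:F}
0\le F\le B+(x-x^*)D .
\end{equation}
Write $V_0$ and $V_0^*$ for the values at the initial state. For any strategy $v$, It\^o's formula for $V^*=-xP^*+\Psi$ gives
\begin{equation}\label{eq:Jid}
J(v;P)=V^*_0+\E^{P,v}\Big[\int_0^Tp\,dX+\int_0^T\Big(B+\frac\eps2v^2\Big)dt\Big]+O(T\|p\|).
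\end{equation}
Let $\bar x$ be the mollification of $x^*$ at scale $\eta^{1/2}$. It takes values in $[0,1]$ and satisfies $|\bar x-x^*|\le\eta^{1/2}$, $|\bar x'|\le1$ and $|\bar x''|\le C\eta^{-1/2}$. Put $\xi=X-\bar x(Z)$.

First take $v=-\xi/\eta$. Since $\xi\,d\ell\le0$, It\^o's formula for $\xi^2$ gives $\E\int\xi^2dt\le C\eta$. Hence $\E\int B\,dt\le C\eta^{1/2}$ and $\E\int v^2dt\le C/\eta$. It\^o's formula for $(X-\frac12)^2$ gives $\E|\ell|_T\le C\eta^{-1/2}$. Inserting these bounds in \eqref{eq:Jid} yields
\begin{equation}\label{eq:upper}
V_0\le V_0^*+C\eta^{1/2}.
\end{equation}

Next work under the equilibrium law. It\^o's formula for $p^2$ and \eqref{eq:p} give $\E\int|\nabla p|^2dt\le C\eta$. Apply It\^o's formula to $p\,\xi$. The endpoint terms, the covariation and $\int p\,d\bar x(Z)$ all have expectation $O(\eta^{1/2})$, so
\[
\E\int_0^Tp\,dX=\E\int_0^T\big(X-x^*(Z)\big)D\,dt+O(\eta^{1/2}).
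\]
By \eqref{eq:F} and \eqref{eq:Jid},
\[
V_0\ge V_0^*+\E\int_0^T\Big(F+\frac\eps2\alpha^2\Big)dt-C\eta^{1/2}.
\]
Together with \eqref{eq:upper}, this proves (ii) at time $0$, and the same argument applies at any initial time. It also gives
\begin{equation}\label{eq:alloc}
\E\int_0^T\Big(F+\frac\eps2\alpha^2\Big)dt\le C\eta^{1/2}.
\end{equation}

(iii) Let $r^*=R(P^*)$ and $U=-\int_0^zP^*dz'+U_0(t,q)$. By \eqref{eq:Pstar}, the expression $\cA U+\mathcal C(r^*)-P^*r^*+f$ does not depend on $z$. Choose $U_0$, with $U_0(T)=0$, to solve the linear equation that makes it vanish. For any dispatch, It\^o's formula then gives
\[
\cW=U(0,Q_0,Z_0)+\E\int_0^T\Big[F+\frac\eps2\alpha^2+\mathcal C(r)-\mathcal C(r^*)-P^*(r-r^*)\Big]dt .
\]
The integrand is nonnegative. Without the rate cost, it vanishes for $X=x^*(Z)$ and $r=r^*$. Hence $\cW^*=U(0,Q_0,Z_0)$. In equilibrium $r=R(P)$, and by convexity of $\mathcal C$ the last three terms sum to at most $p(r-r^*)\le C\eta^2$. Now \eqref{eq:alloc} proves (iii).
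\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:commit}]
For $x'\in(0,1)$ define
\[
\Theta(x')=(x'-X_0)D(x',Z_0)+B(x',Z_0).
\]
At the interior point $x^*=x^*(Z_0)$ we have $\Theta=0$ and $\Theta'=(x^*-X_0)f_1''(Z_0-x^*)\ne0$. Fix $x'\in(0,1)$ with $\Theta(x')<0$. For $\tau<\min\{1,T\}$, let $v=(x'-X_0)/\tau^2$ on $[0,\tau^2]$ and $v=0$ on $(\tau^2,\tau]$.

Let $p^{\rm c}$ be the resulting price minus $P^*$. It satisfies the differential inequality and boundary condition in \eqref{eq:p}, for the generator under commitment. Theorem~\ref{thm:coase} gives $|p^{\rm c}(\tau,\cdot)|\le C\eta$. Hence $|p^{\rm c}|\le C(\tau+\eta)$, and
\[
p^{\rm c}_t=\E\Big[\int_t^\tau D(X_s,Z_s)\,ds\,\Big|\,\mathcal F_t\Big]+O(\tau^2+\eta).
\]
The law of $X$ on $[0,\tau]$ does not depend on $\eps$, and the drift of $Z$ is uniformly bounded. As $\tau\to0$, therefore, $(X_s,Z_s)\to(x',Z_0)$ in probability, uniformly in $s\in[\tau^2,\tau]$ and in $\eps$. Also $\E|\ell|_\tau\to0$, because $X_0$ and $x'$ are interior.

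Apply the computation \eqref{eq:Jid} on $[0,\tau]$, and use Corollary~\ref{cor:welfare}(ii) at times $0$ and $\tau$. This gives
\[
J^{\rm c}-V_0=\tau\,\Theta(x')+o(\tau)+O\big(\eta^{1/2}+\eps\tau^{-2}\big),
\]
where $o(\tau)$ is uniform in $\eps$. Fix $\tau$ so small that the first two terms sum to at most $\tau\Theta(x')/2$. The claim follows for all small $\eps$, with $c=\tau|\Theta(x')|/4$.
\end{proof}

\end{document}
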